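# Executing Causal Structure Learning with One Kind of Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy and Karmakar recently built a transformer that executes one update of a continuous causal-discovery solver exactly, with width $O(p)$ and depth $O(\log p)$ on $p$ variables. It multiplies in two ways: linear attention forms matrix products, and bilinear feedforward units form entrywise products. We ask what each mechanism is worth.

With softmax in place of linear attention, the least depth at width $O(p)$ is $p^{\omega-2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. Depth $p^{o(1)}$ is therefore possible if and only if $\omega=2$. The lower bound allows any number of heads. It holds because a softmax network that computes a polynomial still computes it after its attention patterns are frozen.

Removing the bilinear units is much cheaper: depth $2^{O(\sqrt{\log p})}$ suffices. With both changes, exact execution is impossible at any size. Logarithmic depth still reaches every positive accuracy, but the weights must then grow polynomially in the inverse error.

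## 1 Introduction

Which parts of a transformer are needed to execute a causal-discovery solver? Roy and Karmakar (2026) give a fixed-weight block that reproduces one update of Poly-prox, a proximal method of NOTEARS type. They prove that its logarithmic depth is optimal among blocks with linear attention and bilinear/ReLU sublayers. Their bound excludes softmax. The models they train have no bilinear units, and some use softmax. Their results leave open whether such architectures contain an exact executor at all.

The acyclicity constraint is a natural test, because it needs two different products. It squares the entries of the edge matrix so that walks cannot cancel, and then takes matrix powers to count the walks. The construction gives each product its own mechanism. If one mechanism is removed, the rest of the network must do its work.

One might expect softmax to be a harmless substitution, since a softmax head contains two matrix products. We show that an exact executor can use neither of them. All useful multiplication happens in the feedforward units, and an optimal block has to run a fast matrix multiplication algorithm there. In the other direction, one might expect to spend a head on every bilinear unit that is removed. In fact $p^{o(1)}$ linear heads replace $p$ units.

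| | With bilinear units | Without bilinear units |
|---|---|---|
| **Linear attention** | $\Theta(\log p)$ (Roy and Karmakar) | at most $2^{O(\sqrt{\log p})}$ (Theorem 5.1) |
| **Softmax attention** | $p^{\omega-2+o(1)}$ (Corollary 4.4) | impossible (Theorem 4.2) |

**Table 1. Least depth for one exact update**, with $p+1$ tokens, width $O(p)$ and at most four heads per layer.

Table 1 determines the exponent of $p$ whenever an executor exists. It concerns exact real arithmetic, as does the original construction. Our result on inexact execution fixes the architecture and lets the error tend to zero. We make no claim about graph recovery or about what training finds.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 remove the two mechanisms in turn. Section 6 treats approximation, and Section 7 lists what remains open. All proofs are in the appendices.

## 2 Related Work

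**Algorithm execution by transformers.** Linear attention implements gradient steps exactly (von Oswald et al., 2023). With standard nonlinearities, products are usually approximated by a Taylor expansion of the activation (Akyürek et al., 2023) or of the softmax (von Oswald et al., 2023; Giannou et al., 2023). We reuse the latter device in Section 6. Huben and Morris (2023) replace SiLU neurons exactly by masked softmax heads, using one head per neuron.

**Lower bounds for real-valued softmax networks.** Dooley et al. (2026) bound the VC dimension of multilayer softmax transformers. A preprint on finite-alphabet inputs (arXiv:2612.19070) obtains inexpressibility from Schanuel's conjecture. We use its functional counterpart, a theorem of Ax (1971).

The closest argument is that of Saha et al. (2026). They extend Strassen (1973) to show that exponential gates do not help arithmetic circuits compute low-degree functions. Their count includes the products inside attention. It therefore gives no depth bound here, where one head already multiplies $p\times p$ matrices. Lemma 4.1 removes those products from the count.

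**Matrix multiplication.** The bound $\omega\le9/4$ is due to OpenAI (2026); see also Li (2026). We need it only for a numerical corollary. Strassen (1987) showed that one $m\times m$ product degenerates to about $3m^2/4$ independent scalar products, which is optimal (Kopparty et al., 2020). Exact versions lose a factor of the type in Behrend (1946); see Alman and Błasiok (2023).

Our constructions borrow Strassen's degeneration, the interpolation of Bini (1980), and the digit-by-digit evaluation of Yates (1937). The additional work is to fit them into linear width and a constant number of heads.

## 3 The Update and the Four Architectures

Let $p=2^s\ge4$. Smaller problems can be padded with isolated variables, so $p$ also serves as the constraint exponent $N$ of Roy and Karmakar. Write $J$ for an all-ones matrix and $\odot$ for the entrywise product. The polynomial form (Yu et al., 2019) of the constraint of Zheng et al. (2018) is

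$$
Y=I+\frac{W\odot W}{p},\qquad h(W)=\operatorname{tr}Y^p-p,\qquad \nabla h(W)=2W\odot(Y^{p-1})^\top .
$$

The inputs are a covariance $\Sigma$, a binary zero-diagonal mask $M$, a state $(W,\alpha)$ with $W=M\odot W$, and controls $\lambda,\rho\ge0$, $\gamma>0$, $b\in\{0,1\}$. One Poly-prox update is

$$
\begin{aligned}
F&=(\alpha+\rho h(W))\nabla h(W), & V&=W-\gamma\Sigma(W-I)-\gamma F,\\
W^+&=M\odot\operatorname{soft}_{\gamma\lambda}(V), & \alpha^+&=\alpha+b\rho h(W^+),
\end{aligned}\tag{1}
$$

where $\operatorname{soft}_\tau(t)=\operatorname{ReLU}(t-\tau)-\operatorname{ReLU}(-t-\tau)$.

**Blocks.** A block has an affine encoding into $Z\in\mathbb R^{n\times d}$, then $D$ layers, then an affine readout. Each layer applies

$$
Z\leftarrow Z+\sum_{\text{heads}}A(Z)\,Z\Theta_V,\qquad
Z\leftarrow Z+\operatorname{ReLU}(ZU_1)U_2+[(ZG_1)\odot(ZG_2)]G_3 .
$$

In a *linear* block, $A(Z)$ is the score matrix $Z\Theta_Q(Z\Theta_K)^\top$. In a *softmax* block it is the row-wise softmax of that matrix. Each column of $G_1$ is one bilinear unit, and $G$ denotes their total number over all layers.

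A block is *compact* if $n=p+1$ and each layer has at most four heads and at most $4d$ feedforward units of each kind. The block of Roy and Karmakar is compact. Our exact constructions use their prompt with extra scratch coordinates, compute (1) on every input, and return a valid prompt. They can therefore be stacked.

**Active regions.** The lower bounds require much less than exactness on every input. Fix $\Sigma$, the controls, the full mask $M=J-I$ and a multiplier $\alpha\ne0$. Call a nonempty open set of zero-diagonal matrices $W$ *active* if, on that set,

$$
W^+=f(W):=M\odot(V-\gamma\lambda\Xi)\tag{2}
$$

for a constant sign matrix $\Xi$. Note that $f$ is a polynomial. If $W^+$ has no zero off-diagonal entry, a small neighbourhood of $W$ is active. For $\lambda=0$, every nonempty open set is active.

**The exponent.** Let $R(k)$ be the tensor rank of real $k\times k$ matrix multiplication. We use the standard facts $R(k)\ge k^\omega$ and $R(k)=k^{\omega+o(1)}$. The exponent is the same over $\mathbb R$ and $\mathbb C$ (Bürgisser et al., 1997, Chapter 15).

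## 4 What Softmax Attention Can Compute Exactly

Softmax introduces exponentials, and a polynomial output requires all of them to cancel. They may be nested, and they may cancel across heads and layers. The following lemma shows that the output is then unaffected by replacing them with constants.

> **Lemma 4.1 (Attention patterns can be frozen).**
> *Informal statement:* suppose a softmax block agrees with a polynomial near an input $\xi$, and no ReLU changes branch there. Replace each attention matrix by its value at $\xi$. The block still agrees with the same polynomial near $\xi$.

Appendix A.1 gives the formal statement. After freezing, attention is a linear map, so only the $nG$ bilinear evaluations multiply input-dependent numbers. The three-cycle term of $\nabla h$ contains a matrix product, which those evaluations must pay for.

> **Theorem 4.2 (Minimum size of a softmax executor).**
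> A softmax block that returns $W^+$ exactly on an active region satisfies
> $$nG\ \ge\ \tfrac16\lfloor p/3\rfloor^{\omega}.$$
> In particular, no softmax block without bilinear units does so.

The theorem allows any depth, width, token count, head count and number of ReLUs. The weights may even depend on the data and the controls. Appendix A.2 proves it. It also shows that $ndD=\Omega(p^\omega)$ remains necessary with causal masks, layer normalization and $O(d)$ SwiGLU units per layer.

> **Theorem 4.3 (A matching softmax executor).**
> For every $\varepsilon>0$ and integer $w\ge1$, a compact softmax block executes (1) exactly with width $O(wp)$ and depth
> $$O_\varepsilon\big(\lceil p^{\omega-2+\varepsilon}/w\rceil\log^2p\big).$$
> The constant in the width is absolute.

**How the block multiplies matrices.** Start from a low-rank algorithm for a fixed size $q$, and group its scalar products into batches of $q^2$. A tensor power expresses a $p\times p$ matrix product through $O_\varepsilon(p^{\omega-2+\varepsilon})$ entrywise products. Their operands are obtained by acting on one digit of the row and column indices at a time. Heads with constant scores carry out those linear maps (Appendix B.3).

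A compact block has $nG\le4(p+1)dD$, so the two theorems meet.

**Corollary 4.4 (Width against depth).** *There is a constant $C_0$ such that, for $C_0p\le d\le C_0p^{\omega-1}$, the least depth of a compact softmax executor of width $d$ is $p^{\omega-1+o(1)}/d$. At width $C_0p$, depth $p^{1/4+o(1)}$ suffices, and depth $p^{o(1)}$ is possible if and only if $\omega=2$.*

## 5 How Linear Attention Replaces the Bilinear Units

Now keep linear attention and set $G=0$. The block must form $W\odot W$ from matrix products. A matrix product performs enough scalar multiplications, but it adds wanted and unwanted terms together. We attach a positive power of an auxiliary parameter to each unwanted term, and remove those terms by interpolation.

> **Theorem 5.1 (Exact execution without bilinear units).**
> A compact linear block with $G=0$ executes (1) exactly with width $O(p)$ and depth $O\big(s^{3/2}2^{\sqrt{8s}}\big)$, where $s=\log_2p$.

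Appendix B.4 gives the construction. The best lower bound we know is the $\Omega(\log p)$ of Roy and Karmakar. The remaining gap is tied to a question about tensors.

Let $Q(m)$ be the *subrank* of matrix multiplication. This is the largest $r$ for which the entrywise product on $\mathbb R^r$ can be written as $\mathcal C(\mathcal A(u)\mathcal B(v))$, with linear maps $\mathcal A,\mathcal B,\mathcal C$ and one $m\times m$ product.

> **Proposition 5.2 (A shallower block would give a larger subrank).**
> Suppose a linear block with $G=0$ and $H$ heads in total returns $W^+$ on an active region. Then $Q(4H\max\{n,d\})\ge p^2/4$.

Appendix A.3 contains the proof. Depth $2^{o(\sqrt{\log p})}$ in Theorem 5.1 would thus improve on $Q(m)\ge m^22^{-O(\sqrt{\log m})}$, which is the best bound known to us.

## 6 How Large Must the Weights Be?

An architecture that is too small for exact execution may still approach the update as its weights grow. Similar behaviour is known for tensor approximation (de Silva and Lim, 2008) and for neural networks (Petersen et al., 2021). Here we can bound the rate from both sides.

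Fix a closed cube $\mathcal K$ with nonempty interior inside an active region. For a fixed architecture, let $\operatorname{err}(B)$ be the least uniform error in $W^+$ on $\mathcal K$ when all parameters have magnitude at most $B$. The parameters include the encoding and readout.

> **Theorem 6.1 (Polynomial weight growth).**
> (a) For every softmax architecture with $nG<\frac16\lfloor p/3\rfloor^\omega$, there are $c,C>0$ such that $\operatorname{err}(B)\ge cB^{-C}$ for all $B\ge1$.
>
> (b) For some compact softmax architecture with $G=0$, width $O(p)$ and depth $O(\log p)$, there are $c,C>0$ such that $\operatorname{err}(B)\le CB^{-c}$ for all $B\ge1$.

The constants depend on the architecture, $p$, the fixed inputs and $\mathcal K$. We do not make them explicit.

Part (a) says more than that zero error is unattainable. Scores of size $B$ produce attention weights of size $e^{-B}$, so one could hope for exponentially small error, as when softmax imitates hard attention. The theorem rules this out. Appendix C proves both parts.

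## 7 Discussion and Conclusion

The two multiplications in the Poly-prox update have different replacement costs. Simulating linear attention with bilinear units is governed by the rank of matrix multiplication. Simulating bilinear units with linear attention is governed by its subrank. The second loss is subpolynomial, while the first is subpolynomial exactly when $\omega=2$.

The method is not limited to this solver. Lemma 4.1 bounds $nG$ from below by the number of nonscalar multiplications needed for any polynomial target.

Two questions remain open. One is whether polylogarithmic depth suffices in Theorem 5.1. The other is how the exponent in Theorem 6.1(a) depends on the architecture. Without that dependence, the theorem does not explain the training errors that Roy and Karmakar observe. It shows that a softmax/ReLU model of fixed size cannot approach exact execution with bounded weights.

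---

# Supplementary Materials

## A Proofs of the Lower Bounds

Every nonempty open set of inputs contains a smaller one on which no ReLU changes branch. To see this, treat the preactivations in order. Each is continuous, so it either vanishes on the current set or has a strict sign on an open subset. On the final set, each ReLU can be replaced by the identity or by zero.

### A.1 Proof of Lemma 4.1

We use the following case of Ax (1971, Theorem 3). Let $g_1,\dots,g_k$ be real-analytic germs at $\xi\in\mathbb R^m$ that vanish at $\xi$ and are linearly independent over $\mathbb Q$. Then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_k,e^{g_1},\dots,e^{g_k})\ \ge\ k+\operatorname{rank}(\partial g_i/\partial x_j),\tag{3}
$$

where the rank is taken over the field of meromorphic germs.

**Lemma 4.1 (Attention patterns can be frozen).** *Consider a straight-line program in $x\in\mathbb R^m$. Its gates are real constants, sums, products, exponentials, and inverse square roots of arguments that are positive at $\xi$. Suppose an output equals a polynomial $f$ near $\xi$. Then it still equals $f$ near $\xi$ after every exponential gate is replaced by its value at $\xi$.*

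This covers softmax, since the reciprocal of a positive number is the square of its inverse square root.

*Proof.* Let $a_1,\dots,a_\ell$ be the germs entering the exponential gates. The additive group generated by the germs $a_i-a_i(\xi)$ is finitely generated and torsion-free. Choose a $\mathbb Z$-basis $g_1,\dots,g_k$ and write

$$a_i-a_i(\xi)=\sum_j\nu_{ij}g_j,\qquad \nu_{ij}\in\mathbb Z .$$

Introduce variables $y_1,\dots,y_k$, and replace the $i$th exponential gate by $e^{a_i(\xi)}\prod_jy_j^{\nu_{ij}}$. By induction along the program, each gate becomes a germ $\Phi(x,y)$ that is analytic at $(\xi,\mathbf 1)$ and algebraic over $\mathbb R(x,y)$. Its original value is $\Phi(x,e^{g(x)})$, and its frozen value is $\Phi(x,\mathbf 1)$.

We claim that the $m+k$ germs $x,e^g$ are algebraically independent. Let $r$ be the Jacobian rank of $g$. Append $m-r$ of the functions $x_j-\xi_j$ to raise the rank to $m$. The enlarged family is still independent over $\mathbb Q$, because differentiating a relation shows that the appended functions have coefficient zero.

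By (3), this family and its exponentials have transcendence degree at least $k+(m-r)+m$. Discarding the $m-r$ new exponentials gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,g,e^g)\ge k+m .$$

Each exponential gate of the original program lies in $\mathbb R(x,e^g)$. Hence every original gate is algebraic over this field, and so is every $g_j$. Thus $\mathbb R(x,e^g)$ itself has transcendence degree $k+m$, which proves the claim.

For the output gate, put $E(x,y)=\Phi(x,y)-f(x)$. Then $E(x,e^{g(x)})=0$. Suppose $E\ne0$. Since $E$ is algebraic and analytic germs form an integral domain, there is a relation

$$\sum_jc_j(x,y)E^j=0$$

with polynomial coefficients and $c_0\ne0$. Substituting $y=e^{g(x)}$ gives $c_0(x,e^g)=0$, contrary to the claim. Therefore $E=0$, and in particular $\Phi(x,\mathbf 1)=f(x)$. ∎

### A.2 Proof of Theorem 4.2

**Lemma A.1 (The update contains a matrix product).** *If a circuit computes the polynomial $f$ in (2) with affine operations and $L$ products, then $6L\ge\lfloor p/3\rfloor^\omega$.*

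*Proof.* Put $k=\lfloor p/3\rfloor$. For $k\times k$ matrices of variables $u,v$ and a scalar $t$, substitute

$$
W=\begin{pmatrix}0&J+u&0\\0&0&J+v\\tJ&0&0\end{pmatrix},
$$

padded with zeros. At $t=0$ the graph is acyclic, so $h=0$, and

$$
(Y^{p-1})_{13}=\binom{p-1}{2}p^{-2}\,(J+2u+u\odot u)(J+2v+v\odot v).
$$

For a function $\phi$ of $(t,u,v)$, use subscripts for the multihomogeneous parts of its Taylor series at zero. For example, $\phi_{tu}$ has degree one in $t$, degree one in $u$ and degree zero in $v$. We drop the factor $t$, so that $\phi_{tu}$ is a linear form in $u$.

Since $F_{31}=2t(\alpha+\rho h)\,((Y^{p-1})_{13})^\top$ and $f+\gamma F$ is affine,

$$
(f_{31})_{tuv}=-8\gamma\alpha\binom{p-1}{2}p^{-2}\,(uv)^\top .\tag{4}
$$

The scalar factor is nonzero.

We now follow these parts through the circuit, as in Strassen (1973). For a product $\phi\psi$, both $(\phi\psi)_{uv}$ and $(\phi\psi)_{tuv}$ are real linear combinations of $\phi_{uv},\psi_{uv},\phi_{tuv},\psi_{tuv}$ and the six forms

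$$
\phi_u\psi_v,\quad\psi_u\phi_v,\quad\phi_{tu}\psi_v,\quad\phi_u\psi_{tv},\quad\psi_{tu}\phi_v,\quad\psi_u\phi_{tv}.
$$

Each of the six is a linear form in $u$ times a linear form in $v$. By induction, the $uv$ and $tuv$ parts of all gates lie in the span of $6L$ such forms. By (4), every entry of $uv$ lies in this span. Hence $6L\ge R(k)\ge k^\omega$. ∎

*Proof of Theorem 4.2.* Shrink the active region to fix the ReLU branches, and apply Lemma 4.1 at one of its points. The frozen block uses affine operations and at most $nG$ products, because the scores no longer reach the output. It computes a polynomial that equals $f$ on an open set, and hence everywhere. Lemma A.1 completes the proof. ∎

**Masks, SwiGLU and normalization.** A causal mask only deletes terms from the softmax sums. A SwiGLU unit $\phi\psi/(1+e^{-\phi})$ becomes a single product after freezing.

Up to affine maps, a normalization is $z\mapsto z(\eta+\|z\|^2)^{-1/2}$ with $\eta>0$. It uses $2d$ products and one inverse square root per token, so Lemma 4.1 applies. With its ReLU branches fixed, the frozen block is analytic on the whole input space. It therefore again equals $f$ everywhere.

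In the proof of Lemma A.1, a gate $\phi^{-1/2}$ adds only the three forms $\phi_u\phi_v$, $\phi_{tu}\phi_v$ and $\phi_u\phi_{tv}$. With $O(1)$ normalizations and $O(d)$ gated units per layer, we obtain $ndD=\Omega(p^\omega)$.

### A.3 Proof of Proposition 5.2

Fix the ReLU branches on an open subset of the active region. The resulting linear block is a polynomial, so it equals $f$ everywhere. With blocks of size $p/2$, substitute

$$W=\begin{pmatrix}0&J+u\\v&0\end{pmatrix}.$$

At $v=0$ we have $h=0$ and $(Y^{p-1})_{12}=\frac{p-1}{p}(J+2u+u\odot u)$. Therefore

$$(f_{21})_{uv}=-4\gamma\alpha\tfrac{p-1}{p}\;v\odot u^\top ,$$

which consists of $p^2/4$ independent scalar products.

Each head performs two matrix products with dimensions at most $\max\{n,d\}$. These are $(Z\Theta_Q\Theta_K^\top)Z^\top$ and the product of the result with $Z\Theta_V$. For any matrix product,

$$(XX')_{uv}=X_uX'_v+\big((X'_u)^\top X_v^\top\big)^\top+X_{uv}X'(0)+X(0)X'_{uv}.$$

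The last two terms are linear images of earlier $uv$ parts. By induction, $f_{uv}$ is a linear image of $4H$ matrix products, each with its left factor linear in $u$ and its right factor linear in $v$. Place these factors along the diagonals of two matrices of size $4H\max\{n,d\}$. One product of that size then yields all of them. ∎

## B Transformer Constructions

### B.1 Registers and Instructions

In the prompt of Roy and Karmakar, token $i\le p$ holds row $i$ of $I,\Sigma,M,W$. The last token is a control token. It holds a flag and $\alpha,\lambda,\rho,\gamma,b$, in coordinates that vanish on the other tokens. A *register* is a group of $p$ coordinates that vanish on the control token, so it stores a $p\times p$ matrix.

The identity register and the control flag together form $I_n$. A head can therefore have any constant score matrix. Let $\Lambda\in\mathbb R^{n\times n}$ have zero row sums. One linear head adds $\Lambda Z\Theta$ to the stream, for any $\Theta$.

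Two softmax heads do the same. With $c=1+2n\max|\Lambda_{ij}|$, the matrices $J/n+\Lambda/c$ and $J/n$ are positive and row-stochastic. Each is the softmax of its entrywise logarithm. Give the two heads the value matrices $c\Theta$ and $-c\Theta$.

Consequently, every architecture in Table 1 performs each of the following instructions in one layer.

1. **Add a sandwich $LXR$ to a register**, where $X$ is a register and $L,R$ are constant. Extend $L$ by a zero control row, and use the control column to balance the row sums. Taking $X=I$ gives any constant matrix.
2. **Turn a control scalar $\theta$ into the register $\theta J$.** Take each of the first $p$ rows of $\Lambda$ to be $e_n-e_1$, and the last row to be zero.
3. **Add the $(1,1)$ entry of a register to a control scalar.** Take the last row of $\Lambda$ to be $e_1-e_n$, and the other rows to be zero.
4. **Apply ReLU, or overwrite registers by linear combinations of registers.** This uses $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$, and includes clearing a register.

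In addition, a linear head with query $X$, key $I$ and value $X'$ produces $XX'$. A sublayer with $p$ bilinear units produces $X\odot X'$.

**The update as a program.** Start from $(P,X)=(I,Y)$ and repeat $(P,X)\leftarrow(PX,X^2)$ a total of $s$ times. This gives $Y^{p-1}$ and $Y^p$. Scalars are stored as multiples of $J$, and

$$h(W)J=J(I\odot Y^p)J-pJ .$$

Thus (1) needs $O(s)$ matrix products, $O(1)$ entrywise products, one transposition and $O(s)$ instructions from the list. It uses $O(1)$ registers. At the end we overwrite $W$, add $b\rho h(W^+)$ to $\alpha$, and clear the scratch registers.

### B.2 Acting on One Digit at a Time

Say that a linear map on $\mathbb R^{q\times q}$ has *cost* at most $c$ if it is a composition of sums of sandwiches, with $c$ sandwiches in all. For $q=p$, such a map takes $O(c)$ layers and $O(1)$ registers. Every linear map has cost at most $q^2$, because it can be written as

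$$X\mapsto\sum_{i,j}E_{ij}XR_{ij},\tag{5}$$

where the $E_{ij}$ are matrix units.

If $p=q_1\cdots q_k$, the Kronecker product identifies $\mathbb R^{p\times p}$ with $\bigotimes_l\mathbb R^{q_l\times q_l}$. A sandwich on one factor is a sandwich on the whole space: replace $L,R$ by $I\otimes L\otimes I$ and $I\otimes R\otimes I$. Hence the cost of a tensor product of maps is at most the sum of their costs. Transposition is a tensor product of $s$ transpositions of size two, so it has cost at most $4s$.

**Lemma B.1.** *Let $\diamond$ be the matrix product or the entrywise product. Suppose that on factor $l$ a bilinear map is given by*

$$\beta_l(X,X')=\sum_{e=1}^{t_l}\mathcal C_{le}(\mathcal A_{le}X\diamond\mathcal B_{le}X').$$

*Then $\bigotimes_l\beta_l$ has the same form with $\prod_lt_l$ terms. The maps in term $(e_1,\dots,e_k)$ are $\bigotimes_l\mathcal A_{le_l}$, $\bigotimes_l\mathcal B_{le_l}$ and $\bigotimes_l\mathcal C_{le_l}$.*

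*Proof.* Both products satisfy $(\bigotimes X_l)\diamond(\bigotimes X'_l)=\bigotimes(X_l\diamond X'_l)$. This proves the identity on Kronecker products, and bilinearity extends it to all matrices. ∎

### B.3 Proof of Theorem 4.3

Choose a power of two $q$, depending only on $\varepsilon$, such that

$$t:=\lceil R(q)/q^2\rceil\le q^{\omega-2+\varepsilon}.$$

Split a rank decomposition into $t$ batches of at most $q^2$ products. Arrange the linear forms of each batch as the entries of $q\times q$ matrices. This gives

$$XX'=\sum_{e=1}^t\mathcal C_e(\mathcal A_eX\odot\mathcal B_eX').$$

Write $p=q^kq'$ with $q'<q$. For the last factor use the schoolbook algorithm, which has $q'$ batches. By Lemma B.1, a $p\times p$ matrix product is a sum of $T\le qp^{\omega-2+\varepsilon}$ terms. Each term uses one entrywise product and three linear maps of cost $O_\varepsilon(s)$.

Take $w$ copies of the scratch registers and process $w$ terms together. Write every digit map in the form (5). The left factors are then the same in all copies. The different right factors form one block-diagonal value matrix, so two heads per layer still suffice. The entrywise products use $wp$ bilinear units.

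One matrix product therefore takes $O_\varepsilon(s\lceil T/w\rceil)$ layers. The program contains $O(s)$ matrix products, and its remaining steps take $O(s)$ layers. The number of registers is $O(w)$, with an absolute constant. ∎

### B.4 Proof of Theorem 5.1

**One digit.** Let $q=2^r$ with $r\ge1$, and let $z\ne0$. Indices run from $0$ to $q-1$, and entries outside that range are zero. For $e\in\{0,1\}$, put $\mu=m+eq$ and define

$$
(\mathcal A_eX)_{im}=z^{(\mu-i)^2}X_{i,\mu-i},\qquad
(\mathcal B_eX')_{mj}=z^{j^2-2\mu j}X'_{\mu-j,j},\qquad
(\mathcal CX)_{ij}=z^{2ij}X_{ij}.
$$

The three exponents add up to $(\mu-i-j)^2$. Hence the bilinear map $\beta_z(X,X')=\sum_e\mathcal C\big((\mathcal A_eX)(\mathcal B_eX')\big)$ satisfies

$$
\beta_z(X,X')_{ij}=\sum_{|\delta|<q}z^{\delta^2}X_{i,j+\delta}\,X'_{i+\delta,j}.\tag{6}
$$

This is a polynomial in $z$ of degree less than $q^2$, with constant term $X\odot X'$.

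**The cost of the maps.** For a constant matrix $T$, consider the map that multiplies row $i$ on the right by $T^i$. It has cost at most $2r$. Indeed, let $P_l$ be the diagonal projection onto the indices whose $l$th bit is one, and apply

$$X\mapsto(I-P_l)X+P_lXT^{2^l},\qquad l=0,\dots,r-1 .$$

Complementing the bits gives $T^{q-1-i}$ instead. The same argument applies to columns.

- The map $\mathcal A_e$ first scales column $j$ by $z^{j^2}$. It then shifts row $i$ right by $i$ if $e=0$, or left by $1+(q-1-i)$ if $e=1$. Here $T$ is a nilpotent shift.
- The map $\mathcal B_e$ shifts columns in the same way. It then scales column $j$ by $z^{j^2-2eqj}$, and uses $T=\operatorname{diag}(z^{-2j})$.
- The map $\mathcal C$ uses $T=\operatorname{diag}(z^{2j})$.

All these maps therefore have cost $O(r)$.

**Several digits.** Put $r=\lceil\sqrt{s/2}\rceil$ and $k=\lceil s/r\rceil$. Factor $p$ into $k$ powers of two, each between $2$ and $2^r$. The tensor product of the maps (6) is a polynomial in $z$ of degree less than $k4^r$. Its constant term is the entrywise product on $\mathbb R^{p\times p}$.

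By Lemma B.1, evaluating this polynomial at a fixed $z\ne0$ takes $2^k$ matrix products and $O(s2^k)$ layers. Lagrange interpolation expresses the constant term as a fixed linear combination of the values at $k4^r$ distinct nonzero points. We accumulate these values one at a time in a single register.

Since $2r+k\le\sqrt{8s}+3$, one entrywise product takes

$$O(sk\,2^{2r+k})=O\big(s^{3/2}2^{\sqrt{8s}}\big)$$

layers. The program contains $O(1)$ entrywise products, and its other steps take $O(s)$ layers. ∎

## C Proof of Theorem 6.1

Constants in this appendix may depend on the architecture, $p$, the fixed inputs and $\mathcal K$. They do not depend on the parameter values.

### C.1 The Lower Bound

Let $x\in\mathbb R^m$ list the off-diagonal entries of $W$, and let $\theta$ list the parameters. A *pattern* $\pi$ declares each ReLU, on each token, to be the identity or zero. The block with this pattern imposed is an analytic function $\Phi_{\theta,\pi}$ on $\mathbb R^m$. There are finitely many patterns.

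**Some Taylor coefficient of the error is large.** Take $\xi\in\mathcal K$ and a list $P$ of row-stochastic matrices, one per head, with zero entries allowed. Modify $\Phi_{\theta,\pi}$ by giving a head with scores $S$ the attention weights

$$
A_{ij}(x)=\frac{P_{ij}\,e^{S_{ij}(x)-S_{ij}(\xi)}}{1+\sum_lP_{il}\big(e^{S_{il}(x)-S_{il}(\xi)}-1\big)}.\tag{7}
$$

If $P$ lists the attention matrices of $\Phi_{\theta,\pi}$ at $\xi$, this changes nothing.

Let $e_\nu$ be the Taylor coefficient at $\xi$, with multi-index $\nu$, of the modified output minus $f$. In (7) the exponents vanish at $\xi$ and the denominator equals one there. By induction over the layers, every entry of $e_\nu$ is therefore a polynomial in $(\theta,\xi,P)$.

These polynomials have no common zero with $\xi\in\mathcal K$ and $P$ stochastic. At such a zero the modified block would equal $f$ near $\xi$. Lemmas 4.1 and A.1 would then give $6nG\ge\lfloor p/3\rfloor^\omega$, contrary to the hypothesis.

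By Hilbert's basis theorem, there is a $\kappa$ for which the coefficients with $|\nu|\le\kappa$ already have no such common zero. One $\kappa$ serves all patterns. Define

$$\mu(B)=\min_{\pi,\ \|\theta\|_\infty\le B,\ \xi,\ P}\ \ \max_{|\nu|\le\kappa}\|e_\nu\|.$$

This function is positive by compactness. It is also nonincreasing and semialgebraic. A semialgebraic function of one variable grows at most polynomially (Bochnak et al., 1998, Section 2.6). Applying this to $1/\mu$ gives

$$\mu(B)\ge c_1B^{-C_1}\qquad(B\ge1).\tag{8}$$

The coefficients with $|\nu|=\kappa+1$ are also polynomials. Hence the derivatives of order $\kappa+1$ of $\Phi_{\theta,\pi}-f$ are $O(B^{C_2})$ throughout $\mathcal K$, for some $C_2\ge0$.

**Some small grid has a constant pattern.** The actual pattern of the block is a function of $(\theta,x)$ that is definable in the real exponential field. This structure is o-minimal (Wilkie, 1996). In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a bounded number of connected components (van den Dries, 1998, Chapter 3). So the pattern changes at most $C_3$ times along any axis-parallel line, uniformly in $\theta$.

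Place in $\mathcal K$ a regular grid with $L(\kappa+1)$ points per side and spacing $\delta\asymp1/L$. Divide it into $L^m$ subgrids with $\kappa+1$ points per side. At most $mC_3(L(\kappa+1))^{m-1}$ adjacent pairs of grid points have different patterns. If $L>mC_3(\kappa+1)^{m-1}$, some subgrid therefore has a constant pattern $\pi$. On that subgrid the block equals $\Phi_{\theta,\pi}$.

**Comparing the two.** Suppose $\|\theta\|_\infty\le B$ and the uniform error is $\epsilon$. Let $\xi$ be the lowest corner of the subgrid. By Taylor's theorem,

$$\Big\|\sum_{|\nu|\le\kappa}e_\nu\,\delta^{|\nu|}j^\nu\Big\|\le\epsilon+O(B^{C_2}\delta^{\kappa+1})\qquad\text{for all } j\in\{0,\dots,\kappa\}^m .$$

The coefficients of a polynomial of degree at most $\kappa$ are fixed linear functions of its values on $\{0,\dots,\kappa\}^m$. For $\delta\le1$, combining this with (8) gives

$$c_1B^{-C_1}\le C_4\big(\epsilon\,\delta^{-\kappa}+B^{C_2}\delta\big).$$

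Take $L=\lceil C_5B^{C_1+C_2}\rceil$ with $C_5$ large. The second term on the right is then at most half of the left side. It follows that $\epsilon\ge cB^{-C_1-\kappa(C_1+C_2)}$. ∎

### C.2 The Upper Bound

In the program of Appendix B.1, replace each entrywise product by the map $\beta_z$ of (6), with $q=p$ and $0<z\le\frac12$. The new program has $O(s)$ instructions and no entrywise products.

On bounded sets, $\beta_z(X,X')=X\odot X'+O(z)$, and all other steps are locally Lipschitz. So the output error on $\mathcal K$ is $O(z)$. The number of instructions does not depend on $z$. Their constants, intermediate values and local Lipschitz constants are all bounded by a fixed power of $1/z$.

It remains to replace each matrix product $XX'$. Use a softmax head with query $\delta X(I+J)$, key $I$ and value $(n/\delta)X'$. Subtract a head with zero scores and the same value. The result is exactly zero on the control token.

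The derivative of softmax at zero is $\frac1n(I-\frac1nJ)$, and its second derivatives are bounded. Since the key and value vanish on the control token, the other rows of the result equal

$$X(I+J)\big(I-\tfrac1nJ\big)X'+O(\delta\|X\|^2\|X'\|)=XX'+O(\delta\|X\|^2\|X'\|).$$

In this display $J$ has size $p$, and the equality uses $n=p+1$.

Taking $\delta$ to be a sufficiently high power of $z$ keeps the total error $O(z)$. The block has depth $O(s)$, width $O(p)$ and no bilinear units. All its weights are bounded by a fixed power of $1/z$, which proves (b). ∎
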